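# Policy invariance under reward shaping: A short proof by reversing preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng, Harada and Russell proved that a shaping reward preserves the optimal policies of every Markov decision process if it is a discounted difference of potentials, and that otherwise there is a process in which the shaped and unshaped problems share no optimal policy. This paper gives a short, complete proof. For the harder direction, we take the underlying reward to be minus one half of the mean shaping reward, so that shaping reverses every preference between policies. A common optimal policy then forces all policies to tie, and the potential can be read from a single Bellman equation. One argument covers discounted and undiscounted problems, any number of actions from two upward, and self-transitions.

## 1 Introduction

A reinforcement learner is often given extra rewards in the hope that it will learn faster. Which extra rewards can be added without changing what it ought to learn? The answer of [Ng et al., 1999] is that, when nothing is known about the environment, the safe ones are exactly those of the form $\gamma\Phi(s')-\Phi(s)$.

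That these rewards are safe follows from a well-known telescoping sum (see, e.g., [Asmuth et al., 2008, Grześ, 2017]), which we reproduce. The work lies in the converse. The original proof builds one counterexample to eliminate dependence on the action, normalizes the shaping reward, and then builds a second counterexample on three states. It is presented as a sketch, and leaves to the reader larger action sets, undiscounted self-transitions, and coincidences among the three states. [Lidayan et al., 2025] adapt this proof to Bayes-adaptive processes.

The closest alternative we know is that of [Jenner et al., 2022]. They show that a shaping reward that preserves optimality gives the same return to all trajectories from a given state, and then that such a reward comes from a potential. Their result allows restrictions on the possible transitions, which we do not consider. However, it assumes discounting, and it defines preservation as *equality* of the two sets of optimal policies. The original theorem requires a potential as soon as these sets always *intersect*. In a related direction, [Skalse et al., 2023] and [Skalse and Abate, 2023] characterize the transformations that preserve optimal policies, or the ordering of policies, when the dynamics are fixed.

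Our contribution is a proof of the full converse that uses one formula for the reward and one Bellman equation. Section 2 fixes notation, and Section 3 states and proves the theorem. Section 4 works through two examples, and Section 5 compares the argument with its predecessors and credits its ingredients.

## 2 Preliminaries

### 2.1 Definitions

We work in the setting of [Ng et al., 1999]. A **Markov decision process (MDP)** $M=(S,A,T,\gamma,R)$ has a finite state set $S$, a finite action set $A$ with $|A|\ge2$, transition probabilities $T=\{P_{sa}(\cdot)\}$, a discount factor $\gamma\in(0,1]$, and real rewards $R(s,a,s')$. We write $R(s,a)$ when the reward does not depend on $s'$.

If $\gamma=1$, the process stops on reaching a distinguished **absorbing state** $s_0$, where all values are zero. In this case $T$ must be **proper**: every policy reaches $s_0$ with probability one from every state. As $S$ is finite, the expected time to do so is then finite. If $\gamma<1$, the process never stops, every $T$ is allowed, and $S-\{s_0\}$ means $S$.

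A **policy** is a map $\pi:S\to A$. Its **value** $V_M^\pi(s)$ is its expected discounted total reward from $s$. Similarly, $Q_M^\pi(s,a)$ is the expected discounted total reward for taking $a$ first and following $\pi$ afterwards. The suprema of these over $\pi$ are $V_M^*$ and $Q_M^*$. A policy is **optimal** if $\pi(s)\in\arg\max_a Q_M^*(s,a)$ for all $s$.

We use three elementary facts.

**(i)** Conditioning on the first transition gives the Bellman equation of a fixed policy: for $s\in S-\{s_0\}$,

$$V_M^\pi(s)=\mathrm E_{s'\sim P_{s\pi(s)}}\big[R(s,\pi(s),s')+\gamma V_M^\pi(s')\big].$$

**(ii)** For fixed $T$ and $\pi$, the value $V_M^\pi$ is a linear function of the **mean reward** $(s,a)\mapsto \mathrm E_{s'\sim P_{sa}}[R(s,a,s')]$. This follows by conditioning each reward on the current state.

**(iii)** An optimal policy maximizes $V_M^\pi(s)$ over $\pi$ at every state $s$. This is often taken as the definition of optimality; Appendix A derives it from the definition above.

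### 2.2 Shaping Rewards

A **shaping reward function** is a map $F:S\times A\times S\to\mathbb R$. It turns $M$ into $M'=(S,A,T,\gamma,R+F)$. We call $F$ **potential-based** if some $\Phi:S\to\mathbb R$ satisfies

$$F(s,a,s')=\gamma\Phi(s')-\Phi(s)\qquad\text{for all } s\in S-\{s_0\},\ a\in A,\ s'\in S. \tag{1}$$

We write $U_T^\pi$ for the value of $\pi$ in $(S,A,T,\gamma,F)$, where the shaping reward is the only reward.

## 3 Main results

To see which $R$ will expose a bad $F$, first try $R=0$. Then every policy is optimal in $M$, so shaping can do no harm. Next try $R=-F$. Then every policy is optimal in $M'$, and again there is a common optimum. Halfway between these choices, the two rewards are $-F/2$ and $F/2$, and the two problems disagree about every pair of policies that are not tied. Averaging over the next state gives a reward of the form $R(s,a)$ with the same effect.

**Theorem 1 [Ng et al., 1999]** *Fix $S$, $A$, $\gamma$ and a shaping reward function $F$.*

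- *(Sufficiency) If $F$ is potential-based, then $M$ and $M'$ have the same optimal policies, for every (proper) $T$ and every $R$.*
- *(Necessity) Otherwise, there are a (proper) $T$ and an $R:S\times A\to\mathbb R$ for which $M$ and $M'$ have no optimal policy in common.*

**Proof (of sufficiency):** Along any trajectory $x_0=s,a_0,x_1,a_1,\dots$, Equation (1) gives

$$\sum_{t=0}^{n-1}\gamma^tF(x_t,a_t,x_{t+1})=\gamma^n\Phi(x_n)-\Phi(s).$$

Let $n\to\infty$ if $\gamma<1$, and let $n$ be the absorption time if $\gamma=1$. The total is $c-\Phi(s)$, where $c=0$ or $c=\Phi(s_0)$ respectively. Hence $Q_{M'}^\pi(s,a)=Q_M^\pi(s,a)+c-\Phi(s)$ for every $\pi$. Taking suprema over $\pi$, we see that $Q_{M'}^*(s,\cdot)$ and $Q_M^*(s,\cdot)$ differ by a constant, so they have the same maximizers. $\square$

**Proof (of necessity):** Suppose that $M$ and $M'$ share an optimal policy for every (proper) $T$ and every $R:S\times A\to\mathbb R$. We show that $F$ is potential-based.

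*Step 1: All policies tie.* Given a (proper) $T$, choose

$$R(s,a)=-\tfrac12\,\mathrm E_{s'\sim P_{sa}}[F(s,a,s')]. \tag{2}$$

By (ii), $V_M^\pi=-\frac12U_T^\pi$ and $V_{M'}^\pi=\frac12U_T^\pi$. By (iii), a common optimal policy both minimizes and maximizes $U_T^\pi$ at every state. So $U_T^\pi$ does not depend on $\pi$; call it $U_T$.

*Step 2: The common value gives the potential.* Fix a state $z$, taking $z=s_0$ if $\gamma=1$. Let $T_0$ send every state to $z$ under every action, and put $U=U_{T_0}$. For $a\in A$ and $x\in S$, let $T_{a,x}$ agree with $T_0$, except that action $a$ leads to $z$ or to $x$ according to a fair coin. Every step reaches $z$ with probability at least $\frac12$, so these transitions are proper when $\gamma=1$.

Since $|A|\ge2$, some policy never uses $a$. It behaves identically under $T_{a,x}$ and $T_0$, so $U_{T_{a,x}}=U$. Now apply (i) under $T_{a,x}$ to the policy that always uses $a$. For all $s\in S-\{s_0\}$, $a\in A$ and $x\in S$,

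$$U(s)=\tfrac12\big[F(s,a,z)+\gamma U(z)\big]+\tfrac12\big[F(s,a,x)+\gamma U(x)\big]. \tag{3}$$

Taking $x=z$ shows that the first bracket equals $U(s)$. Therefore so does the second, for every $x$. This is (1) with $\Phi=-U$. $\square$

The proof also says where a counterexample can be found.

**Corollary 2** *If $F$ is not potential-based, then one of the at most $|S||A|$ MDPs with transitions $T_{a,x}$ and reward (2) shares no optimal policy with its shaped version.*

**Proof:** Since $T_0=T_{a,z}$, these are the only MDPs for which the proof of necessity needs its hypothesis. $\square$

**Remark 1 (No degenerate cases):** The states $s$, $x$ and $z$ in (3) may coincide, and $F$ may depend on the action. That it does not depend on the action is part of the conclusion.

**Remark 2 (Infinite state spaces):** The same proof works on any measurable state space with measurable singletons, taking policies to be measurable and $R$, $F$, $\Phi$ to be bounded and measurable. Sufficiency rests on an identity along trajectories, so it holds whenever the values of $M$ exist. Necessity needs only the $T_{a,x}$. For these, values are uniformly bounded and each transition has at most two outcomes, so (i)–(iii) hold with the same proofs.

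## 4 Examples

Our first example is a bonus for staying in place. Let $\gamma=1$, $S=\{s_0,s\}$ and $A=\{a,b\}$. For both actions, let $F(s,\cdot,s)=1$ and $F(s,\cdot,s_0)=0$. This is not potential-based, since (1) would give $F(s,\cdot,s)=0$. Under $T_{a,s}$, Equation (2) yields $R(s,a)=-\frac14$ and $R(s,b)=0$. Always taking $a$ has value $-\frac12$ in $M$ and $\frac12$ in $M'$, while taking $b$ has value $0$ in both. Shaping thus changes the optimal action from $b$ to $a$.

This example also shows why the proof needs a coin. The only deterministic proper $T$ here sends both actions straight to $s_0$, and then the bonus is never paid. No proof that uses only deterministic transitions can establish the whole theorem.

For the second example, let $\gamma<1$, and suppose a designer omits the discount and uses $F(s,a,s')=\Psi(s')-\Psi(s)$ with $\Psi$ nonconstant. Choose $x$ with $\Psi(x)\ne\Psi(z)$, and start at $z$ under $T_{a,x}$. A policy that avoids $a$ collects no shaping reward. The policy that always takes $a$ collects, in expectation, $\frac12(\Psi(x)-\Psi(z))$ on the first step and zero on each later step. The two do not tie, so with reward (2) no policy is optimal in both $M$ and $M'$.

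## 5 Discussion and Conclusions

Several ingredients come from earlier work. The reference state is from [Ng et al., 1999], and our $\Phi$ agrees with theirs after their normalization. Their counterexamples place half of a computed discrepancy on a single transition, and Equation (2) can be seen as a global form of that device. That a reward and its negative order policies oppositely is familiar, as is the use of a value function as a potential; both appear, for example, in [Skalse et al., 2024]. Replacing a reward by its mean is an instance of the $S'$-redistribution of [Skalse et al., 2023]. The broad plan of passing from invariance to equal returns, and from there to a potential, is that of [Jenner et al., 2022].

The simplification comes from two observations. First, the reward (2) works for every $T$ and can be written down without locating a violation of (1). There is no discrepancy to compute, no optimal $Q$-value to evaluate, and no sign to consider. Second, once all policies tie, the dynamics of one action can be changed without changing the common value, because some policy never uses that action. So there is no separate lemma on action dependence, no normalization of $F$, and no comparison of individual trajectories. What remains is Equation (3), which includes the cases that the original sketch leaves to the reader.

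## Appendix A: Proof of fact (iii)

We include this textbook fact, which does not involve shaping, for completeness. Let $\pi$ be optimal in $M$, and drop the subscript $M$. For $s\in S-\{s_0\}$, every policy $\sigma$ has $V^\sigma(s)=Q^\sigma(s,\sigma(s))$, so

$$V^*(s)\le\max_aQ^*(s,a)=Q^*(s,\pi(s))\le \mathrm E_{s'\sim P_{s\pi(s)}}\big[R(s,\pi(s),s')+\gamma V^*(s')\big].$$

Subtracting (i), we find that the bounded nonnegative function $D=V^*-V^\pi$ satisfies $D(s)\le\gamma\,\mathrm E_{s'\sim P_{s\pi(s)}}[D(s')]$. Also $D(s_0)=0$ if $\gamma=1$. Iterating gives

$$D(s)\le\gamma^n\,\Pr[\pi\text{, started at }s\text{, has not stopped after }n\text{ steps}]\cdot\sup D.$$

The right side tends to zero, by discounting or by properness. Hence $V^\pi=V^*$. $\square$
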